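# Best of Both Worlds for Linear and Graph Bandits without a Unique Optimal Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best-of-both-worlds bandit algorithm has square-root regret against an adversary and logarithmic regret in a stochastic environment, without being told which one it faces. For linear bandits, the known guarantees of this kind assume a unique optimal action. We remove this assumption. For $K$ actions in $\mathbb R^d$, we give one anytime algorithm with two guarantees. First, its adversarial pseudo-regret is $O(\sqrt{dT\ln K})$. Second, in a stochastic environment with smallest positive gap $\Delta$ and corruption level $C$, its regret is $O(d\ln K\ln T/\Delta+C)$, however many actions are optimal. The adversarial and uncorrupted stochastic bounds have the same order as those of Dann, Wei and Zimmert under uniqueness, and the linear dependence on $C$ is unavoidable once ties are allowed. The results also hold for undirected feedback graphs with self-loops, with $d$ replaced by the independence number.

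## 1. Introduction

We consider the following problem over a finite set $\mathcal X$ of $K\ge2$ actions. In round $t$, the environment chooses mean losses $\ell_t:\mathcal X\to[-1,1]$, possibly depending on the past. The learner draws an action $A_t\sim p_t$ and receives partial feedback. Its pseudo-regret is
$$
R_T=\max_{u\in\mathcal X}\ \mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(u)\big).
$$
The main example is the **linear bandit**. Here $\mathcal X\subset\mathbb R^d$, the losses are $\ell_t(x)=\langle x,\theta_t\rangle$, and the learner observes only a number $Y_t\in[-1,1]$ with conditional mean $\ell_t(A_t)$.

Regret $O(\sqrt{dT\ln K})$ is achievable against an adversary (Bubeck et al., 2012), and logarithmic regret is achievable when $\theta_t$ is constant. Dann et al. (2023) obtained both with one algorithm, whose stochastic bound is $O(d\ln K\ln T/\Delta)$. That bound requires the optimal action to be unique.

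Ties are natural in structured problems. Two equally good road segments, for example, can produce many equally good routes. In general the optimal actions are all those on a face of $\mathrm{conv}(\mathcal X)$, and their number can be exponential in $d$. The usual analyses bound regret in terms of the probability $1-p_t(u)$ of leaving one optimal action $u$. With ties, this probability need not become small. The uniqueness assumption has been removed for multi-armed bandits (Ito, 2021; Jin et al., 2023), but applying those results to a linear bandit gives bounds polynomial in $K$.

We describe favorable environments as follows.

**Definition 1 (Gap condition).** Let $\delta_t(x)=\ell_t(x)-\min_y\ell_t(y)$. Fix a nonempty set $U\subsetneq\mathcal X$ and a number $\Delta\in(0,2]$. Let $C_t$ be the least nonnegative number such that
$$
\delta_t(x)\le C_t\quad(x\in U),\qquad \delta_t(x)\ge\Delta-C_t\quad(x\notin U). \tag{1}
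$$
The *corruption level* relative to $(U,\Delta)$ is $C=\mathbb E\sum_{t\le T}C_t$.

In a stochastic environment, take $U$ to be the optimal set and $\Delta$ the smallest positive gap. Then $C=0$. This remains true if all means drift by a common amount. If an adversary changes each mean by at most $\zeta_t$ before $A_t$ is drawn, then $C\le2\mathbb E\sum_t\zeta_t$. For linear bandits, the changed means are still required to be linear.

We establish the following results.

- **Result I.** Our algorithm has $R_T=O(\sqrt{dT\ln K})$ in every environment.
- **Result II.** The same algorithm has $R_T=O(d\ln K\ln T/\Delta+C)$ for every $(U,\Delta)$. The bound does not depend on $|U|$ and has no additive term of higher order in $1/\Delta$.
- **Result III.** Already with $|U|=2$, every algorithm can be forced to have regret $\Omega(C)$, for any $C\le\sqrt T/4$.

The algorithm does not know $T$, $U$, $\Delta$ or $C$. Throughout, $T\ge2$ and $O(\cdot)$ hides only absolute constants, which we have not optimized.

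## 2. Related Work

Best-of-both-worlds bandits were introduced by Bubeck and Slivkins (2012). The self-bounding method (Wei and Luo, 2018; Zimmert and Seldin, 2021) gives the optimal $\ln T$ dependence. Ito (2021) and Jin et al. (2023) extended it to multi-armed bandits with several optimal arms, by comparing the learner with a copy restricted to those arms. Our Lemma 3 uses this comparison. In statistical learning, Liu et al. (2018) similarly compare a point with its projection onto the optimal set. In a multi-armed bandit, the variance of an arm's loss estimate is controlled by that arm's own probability. Here it depends on the whole sampling distribution, and handling this is our main task.

For linear bandits, Lee et al. (2021) obtained a high-probability adversarial guarantee together with a nearly instance-optimal stochastic bound of order $\ln^2T$. Later algorithms include those of Kong et al. (2023), Ito and Takemura (2023), Dann et al. (2023) and Ito et al. (2024). The last two attain the pair of bounds quoted in the introduction. The stochastic guarantees in these five papers assume a unique optimal action. The reduction of Dann et al. is itself built around a single candidate action. See Zhao and Tan (2026) for recent work on regularized-leader methods for this problem. We know of no earlier algorithm that attains the pair of bounds when ties are allowed.

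For feedback graphs, the self-bounding results of Ito et al. (2022, 2024) and Dann et al. (2023) also assume uniqueness. Another approach adds exploration based on estimated gaps to exponential weights (Seldin and Lugosi, 2017; Rouyer et al., 2022). Our algorithm has this general form. The earlier analyses of this form pay $\ln^2T$ and additive terms of higher order in $1/\Delta$.

Under uniqueness, Dann et al. (2023) have a corruption term of order $\sqrt{dC\ln K\ln T/\Delta}$. We do not recover this refinement in the unique case. Result III shows that it is false in general.

## 3. The Algorithm

Let $\mathbb E_t$ denote expectation given the past and $\ell_t$, before $A_t$ is drawn. For a function $f$ on $\mathcal X$, write $f(V)=\sum_{x\in V}f(x)$. We need only the following property of the feedback. Section 5 verifies it for linear and graph bandits.

**Assumption 1.** The learner knows a number $d\ge1$ and, for each nonempty $S\subseteq\mathcal X$, a distribution $\nu_S$ on $S$ with the following property. Whenever $p_t\ge\gamma\nu_S$ with $\gamma>0$, it can compute numbers $v(x)$ from $(p_t,S)$ and estimates $\hat\ell(x)$ from its feedback, for $x\in S$, such that
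$$
\mathbb E_t\hat\ell(x)=\ell_t(x),\qquad |\hat\ell(x)|\le\frac d\gamma,\qquad \mathbb E_t\hat\ell(x)^2\le v(x)\le\frac d\gamma,\qquad\sum_{x\in S}p_t(x)v(x)\le d .
$$

The parameters are
$$
q=4+\ln K,\qquad c=dq,\qquad\lambda_t=200\sqrt{c(t+c)},\qquad\eta_t=q/\lambda_t .
$$
Each action has a cumulative loss estimate $L_t(x)$ and a nonnegative *balance* $b_t(x)$.

**Algorithm 1.** Start with $L_1=b_1=0$. In each round $t$:

1. Compute the exponential weights and the shifted gap estimates
$$
\rho_t(x)\propto e^{-\eta_tL_t(x)},\qquad G_t(x)=\lambda_t+\frac1{\eta_t}\ln\frac1{\rho_t(x)} .
$$
2. For $k\ge0$, let $S_{t,k}=\{x:G_t(x)<2^{k+1}\lambda_t\}$ and $\gamma_{t,k}=24c/(2^k\lambda_t)$. Form two exploration measures,
$$
\nu_t=\sum_{k\ge0}\gamma_{t,k}\,\nu_{S_{t,k}},\qquad \pi_t(x)=\frac{q\,b_t(x)}{G_t(x)}+\frac{\lambda_t^2}{8K\,G_t(x)^2}.
$$
3. Draw $A_t$ from
$$
p_t=\big(1-\pi_t(\mathcal X)-\nu_t(\mathcal X)\big)\rho_t+\pi_t+\nu_t .
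$$
4. For each $x$, obtain $\hat\ell_t(x)$ and $v_t(x)$ from Assumption 1 with $(S_{t,k},\gamma_{t,k})$, where $k$ is the least index with $x\in S_{t,k}$. We call this index the *level* of $x$. Set $L_{t+1}=L_t+\hat\ell_t$.
5. With $\bar v_t=\langle\rho_t,v_t\rangle$, define
$$
\xi_t(x)=\frac{\hat\ell_t(x)-\langle\rho_t,\hat\ell_t\rangle}{G_t(x)},\qquad \sigma_t(x)=\frac{2(v_t(x)+\bar v_t)}{G_t(x)^2},\qquad I_t(x)=100\,q\,\sigma_t(x)G_t(x)\pi_t(x).
$$
6. Update the balances by
$$
\tilde b_t(x)=b_t(x)\big(1-q\xi_t(x)\big)+I_t(x),\qquad b_{t+1}=\frac{\tilde b_t}{1+s_t},
$$
where $s_t\ge0$ is the least number for which $b_{t+1}(\mathcal X)\le\lambda_t/(8q)$.

**Remark.** An action pays the estimated excess loss of its balance-driven exploration out of its balance. It receives an income $I_t(x)$ that grows with the variance of its estimate. Thus a poorly estimated action comes to be played more often, while the total income stays small.

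Several ingredients are familiar. The multiplicative update is that of Prod (Cesa-Bianchi et al., 2007), taken relative to a benchmark as in Sani et al. (2014). The income resembles the variance bonus of Exp3.P (Auer et al., 2002). The inverse-square term has the form of the Tsallis-INF weights (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021).

The first lemma shows that the algorithm is well defined.

**Lemma 1.** *For every $t$ and $x$:*

*(a) $\lambda_t\le\min_yG_t(y)<2\lambda_t$ and $b_t\ge0$. Both $\pi_t(\mathcal X)$ and $\nu_t(\mathcal X)$ are at most $1/4$. Hence $p_t$ is a distribution and $p_t\ge\rho_t/2$.*

*(b) $|\hat\ell_t(x)|\le G_t(x)/(24q)$ and $\langle\rho_t,|\hat\ell_t|\rangle\le\lambda_t/(12q)$. Moreover,*
$$
|q\xi_t(x)|\le\tfrac18,\qquad\mathbb E_t\xi_t(x)^2\le\sigma_t(x),\qquad100q^2\sigma_t(x)\le\tfrac18 .
$$

*(c) $G_{t+1}(x)\ge G_t(x)(1+\xi_t(x))$.*

For a nonempty set $V\subseteq\mathcal X$, define
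$$
g_t(V)=\min_{x\in V}G_t(x),\qquad N_T(V)=\mathbb E\sum_{t=1}^T\frac c{g_t(V)} .
$$
The next lemma bounds the per-round costs associated with $V$ by $c/g_t(V)$. Put $\bar\rho_t(x)=\rho_t(x)\exp\big(G_t(x)/(24\lambda_t)\big)$. By Lemma 1(b), we have $\rho_t(x)e^{\eta_t|\hat\ell_t(x)|}\le\bar\rho_t(x)$.

**Lemma 2.** *For every nonempty $V$,*
$$
\nu_t(V)+I_t(V)+\eta_t\sum_{x\in V}\bar\rho_t(x)\big(v_t(x)+\bar v_t\big)=O\!\left(\frac c{g_t(V)}\right).
$$

## 4. Regret Bounds

### 4.1 Regret in arbitrary environments

Let $\rho_t^U=\rho_t(\cdot\mid U)$. This is the relative-entropy projection of $\rho_t$ onto the distributions supported on $U$. The following two lemmas hold in every environment.

**Lemma 3.** *For every nonempty $U\subsetneq\mathcal X$,*
$$
\mathbb E\sum_{t=1}^T\langle\rho_t-\rho_t^U,\ell_t\rangle\le O\big(c+N_T(\mathcal X\setminus U)\big).
$$

**Lemma 4.** *For every nonempty $V\subseteq\mathcal X$,*
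$$
\mathbb E\sum_{t=1}^T\sum_{x\in V}\pi_t(x)\big(\ell_t(x)-\langle\rho_t,\ell_t\rangle\big)\le O\big(c+N_T(V)\big).
$$

Since $g_t(V)\ge\lambda_t$, they give the adversarial guarantee.

**Theorem 1 (Result I).** *Under Assumption 1, Algorithm 1 satisfies $R_T\le O(\sqrt{dT\ln K})$ in every environment.*

### 4.2 Regret under the gap condition

Fix $(U,\Delta)$, let $V=\mathcal X\setminus U$, and define
$$
Q_t=\langle p_t,\delta_t\rangle,\qquad Q=\mathbb E\sum_{t=1}^TQ_t .
$$
The quantity $Q$ is the regret against the best action of each round, so $R_T\le Q$.

Lemmas 2–4 reduce the problem to bounding $N_T(V)$. We must therefore control the *smallest* of up to $K$ noisy gap estimates. Enforcing confidence intervals with failure probability $1/T$ would suggest a second factor of $\ln T$. We instead use the quantities
$$
w_t(x)=G_t(x)^{2q+1}\,\pi_t(x).
$$
In the evolution of $1/w_t(x)$, the income cancels the second-order effect of the noise.

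**Lemma 5.** *There are numbers $a_t(x)\in[0,1]$, determined before $A_t$ is drawn, such that*
$$
\mathbb E_t\left[\frac{w_t(x)}{(1+s_t)\,w_{t+1}(x)}\right]\le1-\big(2-a_t(x)\big)\,q\,\frac{\ell_t(x)-\langle\rho_t,\ell_t\rangle}{G_t(x)} .
$$

Consider the action of $V$ with the smallest gap estimate. If it is played often, the cost $c/g_t(V)$ can be charged to a small fraction of the regret. If it is played rarely, the cost can be charged to the decrease of $\ln\sum_{x\in V}1/w_t(x)$. This gives the main step of the analysis.

**Lemma 6.** *For every $\varepsilon\in(0,1]$,*
$$
N_T(V)\le O\!\left(\frac{c\ln T}{\varepsilon\Delta}+\varepsilon\,(Q+C)\right).
$$

**Theorem 2 (Result II).** *Under Assumption 1, in every environment and for every $(U,\Delta)$, Algorithm 1 satisfies*
$$
R_T\le Q\le O\!\left(\frac{d\ln K\,\ln T}{\Delta}+C\right).
$$

**Remark.** In a corrupted stochastic environment, the regret measured with the uncorrupted means is at most $Q+2\mathbb E\sum_t\zeta_t$, so it is controlled as well. The theorem also covers near-ties. If every gap of a stochastic environment is at most $\tau$ or at least $\Delta$, where $\tau<\Delta$, the regret is $O(d\ln K\ln T/\Delta+\tau T)$.

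A standard two-point argument shows that the term $C$ is needed.

**Theorem 3 (Result III).** *Consider a three-armed bandit, with $U=\{1,2\}$ and $\Delta=1$. For every learner, every $T$ and every $C_0\in(0,\sqrt T/4]$, some environment has corruption level $C_0$ and $R_T\ge3C_0/8$.*

## 5. Applications

**Linear bandits.** Let $\nu_S$ be a G-optimal design on $S$, and put $\Sigma_S=\sum_{y\in S}p_t(y)yy^\top$. With inverses taken on $\mathrm{span}(S)$, use
$$
\hat\ell(x)=x^\top\Sigma_S^{-1}A_t\,Y_t\ \text{ if }A_t\in S,\qquad\hat\ell(x)=0\ \text{ otherwise},\qquad v(x)=x^\top\Sigma_S^{-1}x. \tag{2}
$$

**Corollary 1.** *For every set of $K$ actions in $\mathbb R^d$, every environment and every $(U,\Delta)$,*
$$
R_T\le O\!\left(\min\left\{\sqrt{dT\ln K},\ \frac{d\ln K\ln T}\Delta+C\right\}\right).
$$

The first bound is minimax optimal for suitable action sets with $\ln K=\Theta(d)$ (Dani et al., 2007). As a function of $d$, $\Delta$ and $T$, the stochastic bound is optimal up to the factor $\ln K$, already for the standard basis (Lai and Robbins, 1985).

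**Feedback graphs.** Let $\mathcal X$ be the vertex set of a known undirected graph with self-loops and independence number $\alpha$. The environment draws a vector $Y_t\in[-1,1]^{\mathcal X}$ with mean $\ell_t$, conditionally independent of $A_t$. Playing $A_t$ reveals $Y_t(x)$ for every $x$ in the neighborhood $\Gamma(A_t)$. Let $\nu_S$ be uniform on a maximal independent subset of $S$, and use
$$
\hat\ell(x)=\frac{Y_t(x)\mathbf 1\{A_t\in\Gamma(x)\}}{p_t(\Gamma(x))},\qquad v(x)=\frac1{p_t(\Gamma(x))}. \tag{3}
$$

**Corollary 2.** *For every such graph, every environment and every $(U,\Delta)$,*
$$
R_T\le O\!\left(\min\left\{\sqrt{\alpha T\ln K},\ \frac{\alpha\ln K\ln T}\Delta+C\right\}\right).
$$

## 6. Conclusion

Linear bandits and undirected graph bandits with self-loops do not need a unique optimal action to achieve $\sqrt T$ adversarial regret and $\ln T$ stochastic regret simultaneously. The algorithm needs only an unbiased estimator and an exploration design for each subset of actions. Two questions remain. One is whether the corruption term can be sharpened when the corruption preserves the ties within $U$. The other is whether one can avoid enumerating $\mathcal X$ for combinatorial action sets.

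## Appendix A. Proof of Lemma 1

In the appendices we omit the index $t$ when only one round is involved. Let $H$ denote Shannon entropy, and put
$$
\Phi(L,\eta)=-\frac1\eta\ln\sum_xe^{-\eta L(x)}=\min_\rho\left\{\langle\rho,L\rangle-\frac{H(\rho)}\eta\right\}.
$$
Then
$$
G_t(x)=\lambda_t+L_t(x)-\Phi(L_t,\eta_t),\qquad\rho_t(x)=\exp\big(-q(G_t(x)/\lambda_t-1)\big). \tag{4}
$$
We repeatedly use $\lambda_t\ge200c$, $\lambda_1=O(c)$ and $\lambda_{t+1}^2-\lambda_t^2=200^2c$.

We prove (a) and (b) together by induction, starting from $b_1=0$.

(a) Clearly $G\ge\lambda$. Some action has $\rho(x)\ge1/K$, and for it $G(x)\le\lambda(1+\ln K/q)<2\lambda$. Thus all the sets $S_{t,k}$ are nonempty. We have $\nu(\mathcal X)=48c/\lambda\le1/4$. Since $b\ge0$ and $b(\mathcal X)\le\lambda/(8q)$, each of the two terms of $\pi$ has total mass at most $1/8$.

(b) An action of level $k$ has $G(x)\ge2^k\lambda$. By Assumption 1,
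$$
\max\{|\hat\ell(x)|,v(x)\}\le\frac d{\gamma_{t,k}}\le\frac{G(x)}{24q}.
$$
Also $\langle\rho,G\rangle=\lambda(1+H(\rho)/q)\le2\lambda$. Hence $\langle\rho,|\hat\ell|\rangle$ and $\bar v$ are both at most $\lambda/(12q)$. It follows that
$$
|q\xi(x)|\le\frac1{24}+\frac1{12}=\frac18,\qquad100q^2\sigma(x)\le\frac{25q}{G(x)}\le\frac18 .
$$
Jensen's inequality gives $\mathbb E_t\langle\rho,\hat\ell\rangle^2\le\bar v$, so $\mathbb E_t\xi(x)^2\le\sigma(x)$. The bound on $q\xi$ gives $b_{t+1}\ge0$, which completes the induction.

(c) Substitute $\rho_t$ into the variational formula and use $\eta_{t+1}\le\eta_t$. This gives
$$
\Phi(L_{t+1},\eta_{t+1})\le\Phi(L_t,\eta_t)+\langle\rho_t,\hat\ell_t\rangle .
$$
The claim follows from (4) and $\lambda_{t+1}\ge\lambda_t$. ∎

By (b) and induction, the variables of each fixed round are bounded. All expectations below are therefore finite.

## Appendix B. Proof of Lemma 2

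Write $g=g_t(V)$, and let $k_0$ be the smallest level of an action in $V$. Then $g<2^{k_0+1}\lambda$. The sets $S_{t,k}$ with $k<k_0$ do not meet $V$, so
$$
\nu(V)\le\sum_{k\ge k_0}\gamma_{t,k}\le96c/g .
$$
By Assumption 1, the sum of $p(x)v(x)$ over any one level is at most $d$. Therefore
$$
\sum_{x\in V}\frac{p(x)v(x)}{G(x)}\le\sum_{k\ge k_0}\frac d{2^k\lambda}\le\frac{4d}g. \tag{5}
$$

Next we show that
$$
\bar\rho(x)\le8\,p(x)\,\lambda/G(x). \tag{6}
$$
Let $z=G(x)/\lambda$. If $z\le2$, then $\bar\rho(x)\le2e^{1/12}p(x)\le8p(x)/z$. If $z>2$, then $z-1\ge\max\{1,\ln z,z/24\}$. By (4) and $p(x)\ge1/(8Kz^2)$,
$$
\bar\rho(x)\le e^{-(3+\ln K)(z-1)}\le\frac1{Kz^3}\le\frac{8p(x)}z .
$$

Applying (6) and then (5) to the whole action set gives $\bar v\le32d$. Consequently,
$$
J:=\sum_{x\in V}\frac{p(x)(v(x)+\bar v)}{G(x)}\le\frac{36d}g .
$$
Since $\pi\le p$, we have $I(V)\le200qJ$. By (6), the last term in the lemma is at most $8qJ$. ∎

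## Appendix C. Proof of Lemma 3

Let $V=\mathcal X\setminus U$ and $g_t=g_t(V)$. Define $\Phi_U$ like $\Phi$, with the sum restricted to $U$, and let $\Psi=\Phi_U-\Phi$. Then $\Psi\ge0$ and $\Psi(0,\eta_1)\le\lambda_1=O(c)$. We bound separately the effects of updating the losses and the learning rate.

**Updating the losses.** Let
$$
D=\Psi(L_{t+1},\eta_t)-\Psi(L_t,\eta_t)=\frac1\eta\ln\frac{\langle\rho,e^{-\eta\hat\ell}\rangle}{\langle\rho^U,e^{-\eta\hat\ell}\rangle}.
$$
We claim that
$$
\mathbb E_tD\le-\langle\rho-\rho^U,\ell\rangle+O(c/g_t). \tag{7}
$$
Put $m=\langle\rho^U,\hat\ell\rangle$. By Jensen's inequality, the denominator in $D$ is at least $e^{-\eta m}$.

We use the inequalities $\ln z\le z-1$ and $e^z\le1+z+z^2e^{|z|}/2$. Together with Lemma 2 for the whole action set, they give, in every round,
$$
\frac1\eta\,\mathbb E_t\ln\langle\rho,e^{-\eta\hat\ell}\rangle\le-\langle\rho,\ell\rangle+\frac\eta2\langle\bar\rho,v\rangle\le-\langle\rho,\ell\rangle+O(c/\lambda). \tag{8}
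$$

*Case 1: $\rho(V)>1/2$.* Some $x\in V$ has $\rho(x)\ge1/(2K)$, so $g_t\le2\lambda$. Then (7) follows from (8) and the bound on the denominator.

*Case 2: $\rho(V)\le1/2$.* Now $\rho^U\le2\rho$. Hence $\eta|m|\le1/6$ by Lemma 1(b), and $\mathbb E_tm^2\le2\bar v$. Splitting the numerator into its parts on $U$ and $V$, we get
$$
\begin{aligned}
D&\le\frac1\eta\sum_{x\in V}\rho(x)\Big(e^{-\eta(\hat\ell(x)-m)}-1\Big)\\
&\le-\sum_{x\in V}\rho(x)\big(\hat\ell(x)-m\big)+e^{1/6}\eta\sum_{x\in V}\bar\rho(x)\big(\hat\ell(x)^2+m^2\big).
\end{aligned}
$$
The first sum in the last line equals $\langle\rho-\rho^U,\hat\ell\rangle$. The second term has conditional expectation $O(c/g_t)$ by Lemma 2. This proves (7).

**Updating the learning rate.** Fix $L=L_{t+1}$, and let $\tau$ range over $[\lambda_t/q,\lambda_{t+1}/q]$. Write $\rho_\tau\propto e^{-L/\tau}$ and $r=\rho_\tau(V)$. The binary entropy $h$ satisfies $h(r)\le2\sqrt r$. By the chain rule for entropy,
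$$
\frac{d}{d\tau}\Psi(L,1/\tau)=H(\rho_\tau)-H(\rho_\tau^U)\le h(r)+r\ln K\le q\sqrt r .
$$
Let $z=g_{t+1}/\lambda_{t+1}$. By (4) and Lemma 1(a),
$$
\min_VL-\min_{\mathcal X}L\ge(z-2)\lambda_{t+1}.
$$
If $z\ge3$, this gives $r\le Ke^{-q(z-2)}\le e^{-4(z-2)}$. Hence $\sqrt r\le3/z$, an inequality that is trivial for $z<3$. Integrating over $\tau$,
$$
\Psi(L_{t+1},\eta_{t+1})-\Psi(L_{t+1},\eta_t)\le\frac{3\lambda_{t+1}(\lambda_{t+1}-\lambda_t)}{g_{t+1}}=O(c/g_{t+1}). \tag{9}
$$

Sum (7) over $t\le T$ and (9) over $t<T$. The lemma follows from $\Psi\ge0$. ∎

## Appendix D. Proof of Lemma 4

Let $f_t(x)=\lambda_t^2/(8KG_t(x))$. Suppressing $x$, we have
$$
\pi_t\cdot\big(\hat\ell_t-\langle\rho_t,\hat\ell_t\rangle\big)=q\,b_t\xi_t+f_t\xi_t .
$$
Since $b_{t+1}\le\tilde b_t$, the first term satisfies
$$
q\,b_t\xi_t\le b_t-b_{t+1}+I_t .
$$
For the second term, we use
$$
\frac1{1+z}\le1-z+2z^2\qquad(z\ge-1/2). \tag{10}
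$$
By Lemma 1(c),
$$
f_{t+1}\le\frac{\lambda_t^2+200^2c}{8KG_t(1+\xi_t)}\le f_t(1-\xi_t+2\xi_t^2)+O\!\left(\frac c{KG_t}\right).
$$
Moreover, $2f_t\,\mathbb E_t\xi_t^2\le2\pi_tG_t\sigma_t\le I_t$. Combining these bounds,
$$
\pi_t\cdot\big(\ell_t-\langle\rho_t,\ell_t\rangle\big)\le(b_t+f_t)-\mathbb E_t(b_{t+1}+f_{t+1})+2I_t+O\!\left(\frac c{KG_t}\right).
$$
Sum over $x\in V$ and $t\le T$, and take expectations. The first two terms telescope to at most $f_1(V)\le\lambda_1/8=O(c)$. The remaining terms total $O(N_T(V))$ by Lemma 2. ∎

## Appendix E. Proof of Theorem 1

For any action $u$,
$$
\langle p,\ell\rangle-\ell(u)\le\big(\langle\rho,\ell\rangle-\ell(u)\big)+\sum_x\pi(x)\big(\ell(x)-\langle\rho,\ell\rangle\big)+2\nu(\mathcal X).
$$
Apply Lemma 3 with $U=\{u\}$, and Lemmas 4 and 2 with $V=\mathcal X$. Since $g_t(\cdot)\ge\lambda_t$,
$$
R_T\le O\Big(c+\sum_{t\le T}c/\lambda_t\Big)=O(c+\sqrt{cT}).
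$$
This proves the theorem for $T\ge c$, because $c=O(d\ln K)$. For $T<c$, use $R_T\le2T\le2\sqrt{cT}$. ∎

## Appendix F. Proof of Lemma 5

Fix $x$ and suppress it. The expression
$$
w=q\,b\,G^{2q}+\frac{\lambda^2G^{2q-1}}{8K}
$$
is increasing in $G$ and in $\lambda$. With $f$ as in Appendix D, Lemma 1(c) gives
$$
(1+s_t)\,w_{t+1}\ge(1+\xi)^{2q}\,G^{2q+1}\left[\frac{q\tilde b}G+\frac f{G(1+\xi)}\right].
$$
Define
$$
y=q\xi,\qquad\beta=100q^2\sigma,\qquad a=\frac{qb+f/q}{qb+f}\in[0,1].
$$
Lemma 1(b) gives $|y|\le1/8$ and $0\le\beta\le1/8$.

Recall that $\pi=(qb+f)/G$ and $qI/G=\beta\pi$. Since $1/(1+\xi)\ge1-\xi$, the bracket above is at least $\pi(1-ay+\beta)$. Bernoulli's inequality gives $(1+\xi)^{2q}\ge1+2y$. Therefore
$$
\frac{(1+s_t)\,w_{t+1}}{w_t}\ge(1+2y)(1-ay+\beta)\ge1+z,\qquad z:=(2-a)y-2y^2+\frac\beta2 .
$$
Here $z\ge-1/2$ and $|z|\le\frac94|y|+\frac\beta2$, so $2z^2\le21y^2+\beta^2$. By (10),
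$$
\frac{w_t}{(1+s_t)\,w_{t+1}}\le1-(2-a)y+23y^2-\frac\beta2+\beta^2\le1-(2-a)y+25y^2-\frac\beta4 .
$$
Finally, $25\,\mathbb E_ty^2\le25q^2\sigma=\beta/4$ and $\mathbb E_ty=q(\ell(x)-\langle\rho,\ell\rangle)/G(x)$. ∎

## Appendix G. Proof of Lemma 6

Write $g_t=g_t(V)$ and set $t_0=\lceil c/(\varepsilon\Delta)^2\rceil$. Since $g_t\ge\lambda_t$, the rounds $t<t_0$ contribute $O(c/(\varepsilon\Delta))$ to $N_T(V)$. We may therefore assume $t_0\le T$. In this proof, $\sum_t$ ranges over $t_0\le t\le T$. In these rounds,
$$
c/\lambda_t\le\varepsilon\Delta. \tag{11}
$$
Define
$$
\Theta_t=\ln\sum_{x\in V}\frac1{w_t(x)},\qquad\omega_t(x)=\frac{e^{-\Theta_t}}{w_t(x)}\quad(x\in V),\qquad M_t=\sum_{x\in V}\frac{\omega_t(x)}{G_t(x)} .
$$
Note that $\omega_t$ is a probability distribution on $V$.

**Step 1: the drift of $\Theta_t$.** Since $\delta_t\ge0$ and $\rho_t\le2p_t$, we have $\langle\rho_t,\delta_t\rangle\le2Q_t$. By (1), each $x\in V$ satisfies
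$$
\big(2-a_t(x)\big)\big(\ell_t(x)-\langle\rho_t,\ell_t\rangle\big)\ge\Delta-2C_t-4Q_t .
$$
Also
$$
\Theta_{t+1}-\Theta_t=\ln(1+s_t)+\ln\sum_{x\in V}\omega_t(x)\frac{w_t(x)}{(1+s_t)w_{t+1}(x)} .
$$
Apply $\ln z\le z-1$ to both logarithms, and then use Lemma 5 and $M_t\le1/\lambda_t$. This gives
$$
\mathbb E_t[\Theta_{t+1}-\Theta_t]\le\mathbb E_ts_t-q\Delta M_t+\frac{4q(Q_t+C_t)}{\lambda_t}. \tag{12}
$$

**Step 2: the total rescaling.** Let $B_t=b_t(\mathcal X)$. If $s_t>0$, then $B_{t+1}=\lambda_t/(8q)$. So in all cases
$$
s_t=\frac{8q}{\lambda_t}\big(\tilde b_t(\mathcal X)-B_{t+1}\big).
$$
Using $\sum_xqb_t(x)/G_t(x)\le1/8$, $\delta_t\ge0$ and Lemma 2,
$$
\mathbb E_t\tilde b_t(\mathcal X)=B_t+\sum_x\frac{qb_t(x)}{G_t(x)}\big(\langle\rho_t,\delta_t\rangle-\delta_t(x)\big)+I_t(\mathcal X)\le B_t+Q_t+O(c/\lambda_t).
$$
Since $\lambda_t$ increases,
$$
\sum_t\frac{B_t-B_{t+1}}{\lambda_t}\le\frac{B_{t_0}}{\lambda_{t_0}}\le\frac1{8q}.
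$$
Also $\sum_tc/\lambda_t^2=O(\ln T)$. Hence
$$
\mathbb E\sum_ts_t\le O(q\ln T)+8q\,\mathbb E\sum_t\frac{Q_t}{\lambda_t}. \tag{13}
$$

**Step 3: the range of $\Theta_t$.** We always have $w_t(x)\ge\lambda_1^{2q+1}/(8K)$. Therefore
$$
\Theta_{t_0}\le\ln(8K^2)-(2q+1)\ln\lambda_1 .
$$
Fix any $x\in V$. Since $\pi_{T+1}(x)\le1$,
$$
-\Theta_{T+1}\le(2q+1)\ln G_{T+1}(x).
$$

We now bound $\mathbb EG_{T+1}(x)$. Initially, $\Phi(0,\eta_1)=-\ln K/\eta_1$. By (8), each loss update decreases $\Phi$ by at most $O(1)$ in expectation. By the variational formula, each learning-rate update decreases it by at most $(1/\eta_{t+1}-1/\eta_t)\ln K$. Thus
$$
-\mathbb E\,\Phi(L_{T+1},\eta_{T+1})\le\lambda_{T+1}+O(T).
$$
As $\mathbb EL_{T+1}(x)\le T$, equation (4) gives $\mathbb EG_{T+1}(x)\le2\lambda_{T+1}+O(T)=O(\lambda_1T)$. By Jensen's inequality,
$$
\mathbb E[\Theta_{t_0}-\Theta_{T+1}]\le O(q\ln T). \tag{14}
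$$

Sum (12), insert (13) and (14), and multiply by $d/\Delta$. Using $c=dq$ and (11), we obtain
$$
\mathbb E\sum_tcM_t\le O\!\left(\frac{c\ln T}\Delta+\varepsilon(Q+C)\right). \tag{15}
$$

**Step 4: from $M_t$ to the smallest gap estimate.** Let $x_t\in V$ satisfy $G_t(x_t)=g_t$.

*Case 1: $\pi_t(x_t)\ge\lambda_t^2/g_t^2$.* By (1), $\Delta\,p_t(x_t)\le Q_t+C_t$. Hence
$$
\frac c{g_t}\le\frac c{\lambda_t}\sqrt{\pi_t(x_t)}\le\frac{c^2}{\varepsilon\Delta\lambda_t^2}+\varepsilon\Delta\,\pi_t(x_t)\le\frac c{\varepsilon\Delta t}+\varepsilon(Q_t+C_t).
$$

*Case 2: $\pi_t(x_t)<\lambda_t^2/g_t^2$.* Then $w_t(x_t)\le\lambda_t^2g_t^{2q-1}$, while every action has $w_t(x)\ge\lambda_t^2G_t(x)^{2q-1}/(8K)$. Thus, for $x\in V$,
$$
\omega_t(x)\le\frac{w_t(x_t)}{w_t(x)}\le8K\left(\frac{g_t}{G_t(x)}\right)^{2q-1}.
$$
The actions with $G_t(x)\ge3g_t$ have total $\omega_t$-mass at most
$$
8K^2\,3^{-(2q-1)}\le8e^{-7}<\tfrac12 .
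$$
It follows that $M_t\ge1/(6g_t)$.

In both cases,
$$
\frac c{g_t}\le\frac c{\varepsilon\Delta t}+\varepsilon(Q_t+C_t)+6cM_t .
$$
Summing over $t$ and applying (15) proves the lemma. ∎

## Appendix H. Proof of Theorem 2

The coefficient of $\rho_t$ in $p_t$ is at most $1-\pi_t(V)$. Moreover, $0\le\delta_t\le2$ everywhere and $\delta_t\le C_t$ on $U$. Hence
$$
Q_t\le\langle\rho_t,\delta_t\rangle+\sum_{x\in V}\pi_t(x)\big(\ell_t(x)-\langle\rho_t,\ell_t\rangle\big)+2\nu_t(V)+C_t .
$$
Also $\langle\rho_t,\delta_t\rangle\le\langle\rho_t-\rho_t^U,\ell_t\rangle+C_t$. By Lemmas 2, 3, 4 and 6, there are absolute constants $\kappa_1,\kappa_2\ge1$ such that
$$
Q\le\kappa_1\big(c+C+N_T(V)\big),\qquad N_T(V)\le\kappa_2\left(\frac{c\ln T}{\varepsilon\Delta}+\varepsilon(Q+C)\right).
$$
Choose $\varepsilon=1/(2\kappa_1\kappa_2)$ and move $Q/2$ to the left side. Since $\Delta\le2$ and $T\ge2$, we conclude that $Q=O(c\ln T/\Delta+C)$. ∎

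## Appendix I. Proof of Theorem 3

Let $\tau=C_0/T$, so that $\tau\le1/(4\sqrt T)$. Consider two environments with independent losses in $\{-1,1\}$ and mean vectors $(0,\tau,1)$ and $(\tau,0,1)$. Both have corruption level $\tau T=C_0$.

The relative entropy between their observations is at most $\tau^2/(1-\tau^2)\le2\tau^2$ per round. By the chain rule and Pinsker's inequality, the laws $\mathbb P_1,\mathbb P_2$ of the two histories have total variation distance at most $\tau\sqrt T\le1/4$. Hence, in every round,
$$
\mathbb P_1(A_t\ne1)+\mathbb P_2(A_t\ne2)\ge3/4 .
$$
The two regrets therefore sum to at least $3\tau T/4$, and one of them is at least $3C_0/8$. ∎

## Appendix J. Proofs of Corollaries 1 and 2

By Theorems 1 and 2, it suffices to verify Assumption 1.

**Linear bandits.** The theorem of Kiefer and Wolfowitz (1960) states that every finite $S\subset\mathbb R^d$ supports a distribution $\nu_S$ with
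$$
x^\top\Big(\sum_{y\in S}\nu_S(y)yy^\top\Big)^{-1}x\le\dim\mathrm{span}(S)\qquad(x\in S),
$$
where the inverse is taken on the span. If $S=\{0\}$, all quantities in (2) are read as zero.

Suppose $p_t\ge\gamma\nu_S$. Then $\Sigma_S$ is invertible on the span, and $v(x)\le d/\gamma$ for $x\in S$. When $A_t\in S$, the Cauchy–Schwarz inequality gives $|\hat\ell(x)|\le\sqrt{v(x)v(A_t)}\le d/\gamma$. Finally,
$$
\mathbb E_t\hat\ell(x)=x^\top\Sigma_S^{-1}\Sigma_S\theta_t=\ell_t(x),\qquad\mathbb E_t\hat\ell(x)^2\le v(x),\qquad\sum_{x\in S}p_t(x)v(x)=\dim\mathrm{span}(S)\le d .
$$

**Feedback graphs.** A maximal independent subset of $S$ has at most $\alpha$ elements and meets $\Gamma(x)$ for every $x\in S$. Hence $p_t\ge\gamma\nu_S$ implies $p_t(\Gamma(x))\ge\gamma/\alpha$. The estimates (3) therefore satisfy the first three conditions with $d=\alpha$.

The last condition follows from the inequality $\sum_xp_t(x)/p_t(\Gamma(x))\le\alpha$ (Mannor and Shamir, 2011). To see it, give each vertex $x$ an independent exponential clock of rate $p_t(x)$. The vertices whose clocks ring first in their own neighborhoods form an independent set. The expected size of this set is exactly the sum in question. ∎
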